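\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vq}{\mathbf{q}}

\begin{document}

\title{A Short Proof of Localization for Regularized Weighted Chebyshev Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the localization theorem behind the support size estimator of Chien and Milenkovic. The theorem says that, for a polynomial estimator of degree $L=\lfloor 0.558\log k\rfloor$, Poisson means beyond $6.5L$ can be discarded when maximizing the risk bound. The known proof estimates the eigenvalues of two matrices. Ours consists of three scalar inequalities: a completed square, the Cauchy--Schwarz inequality, and a termwise comparison with the exponential series. It also lowers the constant from $6.5$ to $4.25$, while the statement is false with $4.23$. In addition, we prove the accompanying theorem on discretization directly, without the convergence theory of semi-infinite programs.
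\end{abstract}

\section{Introduction}
The number of symbols to which an unknown distribution assigns positive mass is a quantity of long-standing interest, from counting species in ecology~\cite{fisher} to measuring an author's vocabulary~\cite{efron}. When samples are scarce, many symbols go unobserved, and the number of observed symbols has to be corrected. One successful way of finding the correction is to solve a polynomial approximation problem. This paper concerns the results that reduce one such problem to a small finite program.

\subsection{Prior Work}
Wu and Yang~\cite{wu} built an estimator from Chebyshev polynomials and showed that its risk has an exponent of optimal order. Chien and Milenkovic~\cite{cm} retained the exponential weight produced by Poisson sampling and added the variance as a regularizer. Their estimator solves a semi-infinite program (SIP) whose constraints are indexed by an interval of length linear in the sample size. Its analysis has two parts.

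The first part, and the main result, is \emph{localization}~\cite[Theorem III.2]{cm}: an interval of logarithmic length suffices. The proof in~\cite{cm} writes the derivative of the objective as a quadratic form, and splits its matrix into a diagonal part and a part of rank two. The former is bounded using Stirling's formula, and the latter using Gershgorin's theorem and a trace computation. A transcendental inequality then yields the constant $6.5$. The theorem reappears with the same constant in work of Chien, Milenkovic and Nedich~\cite{cmn}, and we are not aware of a simpler proof in the literature. For the bias term alone, localization is a classical topic in weighted approximation theory~\cite{lubinsky}.

The second part is \emph{discretization}~\cite[Theorem III.3]{cm}: a grid of spacing $d$ gives the optimal value up to $O(d^2)$. This is obtained in~\cite{cm} by checking the hypotheses of general theorems of Reemtsen~\cite{reemtsen} and Still~\cite{still}.

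\subsection{Our contributions}
We prove both theorems from first principles.\\
\emph{Localization without matrices:} We keep the plan of~\cite{cm}, which is to show that the decay of the variance term makes the whole objective decrease. The new step is to bound the derivative of the squared bias directly by a term that already occurs in the derivative of the regularizer. This replaces both eigenvalue bounds, Stirling's formula and the transcendental inequality, and it gives a nearly optimal constant. The tools themselves are standard, namely Cauchy--Schwarz and Chernoff's method for a Poisson tail.\\
\emph{Discretization without SIP theory:} The regularizer is positive definite, so linear interpolation between grid points has a small \emph{relative} error, uniformly over all estimators. Convergence and its rate therefore come from one inequality. The rates are not new, and the roles of the endpoints and of growth conditions at the minimizer are known from~\cite{still}; see also~\cite{shapiro}.

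Section~\ref{sec:Probform} sets up the estimators and their risk bound. Section~\ref{sec:analysis} states the two theorems, which are proved in Appendices~\ref{app:loc} and~\ref{app:disc}. Appendix~\ref{app:ex} gives two examples that mark the limits of localization; the proofs do not depend on them.

\section{Problem formulation and polynomial class estimators}\label{sec:Probform}
Throughout, $k\geq1$, $n>0$, and logarithms are natural. Consider a distribution $(p_1,p_2,\ldots)$ whose nonzero masses are all at least $1/k$, so that its support size $S$ is at most $k$. Under Poisson sampling, the symbol counts $N_i$ are independent Poisson variables with means $\lambda_i=np_i$. Every nonzero mean lies in $[\frac nk,n]$.

Following~\cite{cm}, let
\[
Poly(L)=\{\va=(a_0,\ldots,a_L)\in\mathbb{R}^{L+1}: a_0=-1\}.
\]
A vector $\va\in Poly(L)$ defines the estimator $\hat S=\sum_i(1+f(N_i))$, where $f(l)=a_l\,l!$ for $l\leq L$ and $f(l)=0$ otherwise. To any $\va\in\mathbb{R}^{L+1}$ we attach the polynomials
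\[
P(\lambda)=\sum_{l=0}^La_l\lambda^l,\qquad V(\lambda)=\sum_{l=0}^La_l^2\,l!\,\lambda^l,
\]
and the objective
\begin{equation}\label{eq:g}
g(\va,\lambda)=\frac1k\,e^{-\lambda}V(\lambda)+\big(e^{-\lambda}P(\lambda)\big)^2.
\end{equation}
The first two moments of $f(N_i)$ are $e^{-\lambda_i}P(\lambda_i)$ and $e^{-\lambda_i}V(\lambda_i)$. Hence, with sums taken over the support,
\begin{align*}
\E(\hat S-S)^2&\leq\sum_i\E f(N_i)^2+\Big(\sum_i\E f(N_i)\Big)^2\\
&\leq k\sum_i g(\va,\lambda_i)\leq k^2\sup_{\lambda\in[\frac nk,n]}g(\va,\lambda).
\end{align*}

\section{Estimator analysis}\label{sec:analysis}
The regularized weighted Chebyshev (RWC) estimator of~\cite{cm} minimizes this bound. Its coefficients solve
\begin{equation}\label{eq:minmax}
\inf_{\va\in Poly(L)}\ \sup_{\lambda\in[\frac nk,n]}g(\va,\lambda).
\end{equation}

\subsection{Solving problem~\eqref{eq:minmax}}
In epigraph form, \eqref{eq:minmax} is the SIP that minimizes $t$ subject to $\va\in Poly(L)$ and $g(\va,\lambda)\leq t$ for all $\lambda\in[\frac nk,n]$. The main theorem shows that most of these constraints are redundant. Its case $C=6.5$ is~\cite[Theorem III.2]{cm}.

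\begin{theorem}\label{thm:loc}
Let $L=\lfloor0.558\log k\rfloor$ and $\va\in Poly(L)$. Then $g(\va,\cdot)$ is strictly decreasing on $[4.25L,\infty)$. Consequently, for all $C\geq4.25$ and $n\geq4.25L$,
\begin{equation}\label{eq:loc}
\sup_{\lambda\in[\frac nk,n]}g(\va,\lambda)=
\begin{cases}
\sup\limits_{\lambda\in[\frac nk,CL]}g(\va,\lambda)&\text{if }\frac nk\leq CL,\\
g(\va,\frac nk)&\text{if }\frac nk>CL.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:n}
No lower bound on $n$ is printed in the statement in~\cite{cm}, where $[\frac nk,6.5L]$ is tacitly a subinterval of $[\frac nk,n]$. Our condition is weaker than that convention. If $n<4.25L$ there is nothing to shorten, and~\eqref{eq:loc} holds trivially with $\min\{CL,n\}$ in place of $CL$. Without this replacement, the identity can fail for such $n$ (Appendix~\ref{app:ex}).
\end{remark}

\begin{remark}\label{rem:sharp}
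The constant is close to the best possible, since~\eqref{eq:loc} is false for $C=4.23$ (Appendix~\ref{app:ex}).
\end{remark}

\begin{remark}
The proof uses only an upper bound on the number $k$ in~\eqref{eq:g}. It thus applies unchanged when the weight $1/k$ is increased, as it is in the RWC-S estimator of~\cite{cm}.
\end{remark}

\subsection{Convergence of the discretization method}
Fix $n,k,L,C$ as in Theorem~\ref{thm:loc}. If $\frac nk\geq CL$, only one constraint remains, so assume that $\frac nk<CL$. Let $I=[\frac nk,CL]$, and let $I_d$ be a uniform grid on $I$ with spacing $d$ that includes both endpoints. Put
\[
F(\va)=\max_{\lambda\in I}g(\va,\lambda),\qquad F_d(\va)=\max_{\lambda\in I_d}g(\va,\lambda),
\]
and denote their infima over $Poly(L)$ by $t^\star$ and $t_d$. By Theorem~\ref{thm:loc}, a pair $(\va,t)$ with $\va\in Poly(L)$ is feasible for the original SIP exactly when $t\geq F(\va)$. In particular, $t^\star$ is the value of~\eqref{eq:minmax}. The next result contains~\cite[Theorem III.3]{cm}.

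\begin{theorem}\label{thm:disc}
The functions $F$ and $F_d$ have unique minimizers $\va^\star$ and $\va_d$ in $Poly(L)$. As $d\to0$,
\[
0\leq t^\star-t_d=O(d^2),\qquad\|\va_d-\va^\star\|=O(d).
\]
Suppose also that the minimum is strict of order one, meaning that for some $\gamma>0$, all feasible $(\va,t)$ near $(\va^\star,t^\star)$ satisfy $t-t^\star\geq\gamma\|\va-\va^\star\|$. Then $\|\va_d-\va^\star\|=O(d^2)$.
\end{theorem}

As in~\cite{cm}, the implied constants may depend on the fixed parameters of the problem.

\begin{thebibliography}{9}
\bibitem{fisher} R.~A. Fisher, A.~S. Corbet, and C.~B. Williams, ``The relation between the number of species and the number of individuals in a random sample of an animal population,'' \emph{J. Animal Ecology}, vol.~12, pp.~42--58, 1943.
\bibitem{efron} B.~Efron and R.~Thisted, ``Estimating the number of unseen species: How many words did Shakespeare know?'' \emph{Biometrika}, vol.~63, pp.~435--447, 1976.
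\bibitem{wu} Y.~Wu and P.~Yang, ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Ann. Statist.}, vol.~47, pp.~857--883, 2019.
\bibitem{cm} I.~Chien and O.~Milenkovic, ``Regularized weighted Chebyshev approximations for support estimation,'' arXiv:1901.07506, 2019.
\bibitem{cmn} E.~Chien, O.~Milenkovic, and A.~Nedich, ``Support estimation with sampling artifacts and errors,'' arXiv:2006.07999, 2020.
\bibitem{lubinsky} D.~S. Lubinsky, ``A survey of weighted polynomial approximation with exponential weights,'' \emph{Surveys in Approximation Theory}, vol.~3, pp.~1--105, 2007.
\bibitem{reemtsen} R.~Reemtsen, ``Discretization methods for the solution of semi-infinite programming problems,'' \emph{J. Optim. Theory Appl.}, vol.~71, pp.~85--103, 1991.
\bibitem{still} G.~Still, ``Discretization in semi-infinite programming: the rate of convergence,'' \emph{Math. Program.}, vol.~91, pp.~53--69, 2001.
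\bibitem{shapiro} A.~Shapiro, ``Semi-infinite programming, duality, discretization and optimality conditions,'' \emph{Optimization}, vol.~58, pp.~133--161, 2009.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:loc}}\label{app:loc}
If $L=0$, then $g=e^{-\lambda}/k+e^{-2\lambda}$ is strictly decreasing. Let $L\geq1$ and $\lambda\geq4.25L$. Differentiating~\eqref{eq:g} in $\lambda$ gives
\begin{equation}\label{eq:der}
ke^{\lambda}g'=V'-V+2ke^{-\lambda}P(P'-P).
\end{equation}
We show that the last term is at most $V'$. Using in turn $(P'-2P)^2\geq0$, Cauchy--Schwarz, and $\lambda^j\leq4^{L-1}(\lambda/4)^j$ for $0\leq j<L$, we have
\begin{align*}
4P(P'-P)&\leq(P')^2=\Big(\sum_{l=1}^Ll\,a_l\lambda^{l-1}\Big)^2\\
&\leq\Big(\sum_{l=1}^La_l^2\,l!\,l\,\lambda^{l-1}\Big)\Big(\sum_{l=1}^{L}\frac{\lambda^{l-1}}{(l-1)!}\Big)\\
&\leq V'\,4^{L-1}e^{\lambda/4}.
\end{align*}
The last term of~\eqref{eq:der} is therefore at most $\frac k8\,4^Le^{-3\lambda/4}\,V'$. The definition of $L$ gives $k<e^{1.8(L+1)}$, and $1.8+\log4<3.187<\frac34\cdot4.25$. Hence $k\,4^Le^{-3\lambda/4}<e^{1.8}<8$, which proves the claim because $V'\geq0$.

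Finally, $\lambda V'\leq LV$ term by term, and $V\geq a_0^2=1$, so
\[
ke^{\lambda}g'\leq2V'-V\leq\Big(\frac{2L}{\lambda}-1\Big)V<0.
\]

It follows that the supremum of $g(\va,\cdot)$ over $[\frac nk,x]$ is the same for every $x\geq\max\{\frac nk,4.25L\}$. Taking $x=n$ and $x=\max\{\frac nk,CL\}$ yields~\eqref{eq:loc}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:disc}}\label{app:disc}
The objective is a quadratic form in $\va$ whose coefficients are smooth in $\lambda$. On the compact interval $I\subset(0,\infty)$, the weights $e^{-\lambda}l!\lambda^l/k$ of the regularizer are bounded away from zero. So there are $m,K>0$ such that, for all $\va\in\mathbb{R}^{L+1}$ and $\lambda\in I$,
\begin{equation}\label{eq:mK}
g(\va,\lambda)\geq m\|\va\|^2,\qquad|g''(\va,\lambda)|\leq K\|\va\|^2.
\end{equation}
In particular, the continuous functions $F$ and $F_d$ are at least $m\|\va\|^2$, and hence have minimizers $\va^\star$ and $\va_d$ in $Poly(L)$.

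\subsection{Convergence of the optimal value}
Between adjacent grid points, $g(\va,\cdot)$ exceeds its linear interpolant by at most $K\|\va\|^2d^2/8$. With $\kappa=K/(8m)$, this gives $F_d\leq F\leq(1+\kappa d^2)F_d$. Therefore
\begin{equation}\label{eq:value}
t_d\leq t^\star\leq F(\va_d)\leq(1+\kappa d^2)\,t_d.
\end{equation}
Both $t^\star-t_d$ and $F(\va_d)-t^\star$ thus lie in $[0,\kappa t^\star d^2]$.

\subsection{Uniqueness and convergence of the solution}
Let $\va\in Poly(L)$. The parallelogram law and~\eqref{eq:mK} give
\[
2g\Big(\frac{\va+\va^\star}2,\lambda\Big)+\frac m2\|\va-\va^\star\|^2\leq g(\va,\lambda)+g(\va^\star,\lambda).
\]
Maximize over $\lambda\in I$. The midpoint lies in $Poly(L)$, so its value under $F$ is at least $t^\star$, and we obtain
\[
\frac m2\|\va-\va^\star\|^2\leq F(\va)-t^\star.
\]
Hence $\va^\star$ is unique, and the same argument on $I_d$ shows that $\va_d$ is unique. Taking $\va=\va_d$ and using~\eqref{eq:value} gives $\|\va_d-\va^\star\|=O(d)$.

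The feasible pairs $(\va_d,F(\va_d))$ therefore tend to $(\va^\star,t^\star)$. If the minimum is strict of order one, then for all small $d$,
\[
\gamma\|\va_d-\va^\star\|\leq F(\va_d)-t^\star\leq\kappa t^\star d^2,
\]
which is the last assertion.\hfill$\square$

\section{Examples supporting Remarks~\ref{rem:n} and~\ref{rem:sharp}}\label{app:ex}
\emph{Small $n$.} Suppose that $n<L$, and take $P(\lambda)=-1+M\lambda^L$. As $M\to\infty$, the function $g/M^2$ converges uniformly on $[0,L]$ to
\[
\frac{L!}k\,e^{-\lambda}\lambda^L+\big(e^{-\lambda}\lambda^L\big)^2,
\]
which is strictly increasing there. For large $M$, the value $g(\va,L)$ thus exceeds the supremum over $[\frac nk,n]$, and~\eqref{eq:loc} fails.

\emph{The constant $4.23$.} Let $k$ be large, $n=\lfloor4.23Lk\rfloor+1$ and $\mu=n/k$. Then $\mu>4.23L$, and $\mu/L\to4.23$ as $k\to\infty$. Let $\vq$ be the coefficient vector of
\[
P(\lambda)=\lambda^{L-1}\big(\lambda-\mu+\tfrac12\big).
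\]
For this vector, $P(\mu)=\mu^{L-1}/2$, $P'(\mu)\geq\mu^{L-1}$, and $V(\mu)\leq(1+\mu/L)L!\,\mu^L\leq6L!\,\mu^L$. Identity~\eqref{eq:der} holds for all coefficient vectors and all $\lambda$, and so
\[
ke^{\mu}g'(\vq,\mu)\geq\frac k2\,e^{-\mu}\mu^{2L-2}-6L!\,\mu^L.
\]
Since $\log L!=L\log L-L+o(L)$, the logarithm of the ratio of the two terms on the right is
\[
\Big(\frac1{0.558}+1+\log4.23-4.23+o(1)\Big)L.
\]
The constant in parentheses exceeds $0.004$, so $g'(\vq,\mu)>0$ for all large $k$. Fix such a $k$. As $q_0=0$, the vector $\va=(-1,0,\ldots,0)+M\vq$ lies in $Poly(L)$, and $g'(\va,\mu)/M^2\to g'(\vq,\mu)$ as $M\to\infty$. For large $M$, the supremum over $[\frac nk,n]$ therefore exceeds $g(\va,\frac nk)$, although $\frac nk>4.23L$.

\end{document}
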